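# A Short Proof of the Zero-Gap Criterion for a Task Allocation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Billionnet, Costa, and Sutter studied the allocation of tasks to uncapacitated processors when communication costs are nonnegative and do not depend on the link used. They proved that the bound given by a feasible solution of their dual linear program is exact if and only if a pseudo-Boolean equation, read from a Ford–Fulkerson labeling, has a solution. We give a self-contained proof of this theorem by one count in a weighted digraph: the cost of an assignment exceeds the bound by the weight of the arcs that enter it. Together with a least-squares choice, the same count shows that the linear program has the value of the Lagrangean dual. Neither proof uses Rhys's reduction, the max-flow min-cut theorem, or linear programming duality.

Categories and Subject Descriptors: G.1.6 [**Numerical Analysis**]: Optimization—*integer programming*; G.2.2 [**Discrete Mathematics**]: Graph Theory—*network problems*

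General Terms: Algorithms, Theory

Additional Key Words and Phrases: Closed set, duality gap, Lagrangean relaxation, task allocation, uniform metric labeling

## 1. *Introduction*

Placing the tasks of a program on the processors of a distributed system requires a compromise between execution costs and communication costs. Stone [9] solved the case of two processors by a minimum cut. For an arbitrary number of processors, Billionnet, Costa, and Sutter [1] gave a branch-and-bound algorithm. Its stopping test is their main theorem [1, Theorem 5.2], which characterizes the dual solutions whose value equals the optimum cost.

This note proves that theorem under its original assumptions:

a) execution costs may depend arbitrarily on the task and the processor;

b) two communicating tasks pay a fixed nonnegative cost when they are separated, and nothing otherwise;

c) there are no capacity constraints.

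The proof in [1] is the only published proof of this exact statement that we know. It evaluates the dual function through Rhys's network [8], rewrites the saddle-point conditions as a first pseudo-Boolean equation, and eliminates variables to reach a second one. Related criteria are Schlesinger's tightness test for labeling problems (see [10]) and the description of minimum cuts as closed sets by Picard and Queyranne [7]. Osokin, Vetrov, and Kolmogorov [6] study the same Lagrangean relaxation and identify its value with that of the Kleinberg–Tardos linear program [5].

Our proof shortens the route but introduces no new principle. The identity of Lemma 3.1 is the one reached by algebraic substitutions in the proof of [1, Lemma 5.1], and the use of closed sets comes from [7]. The least-squares choice in Proposition 3.2 is Fujishige's minimum-norm idea ([4]; see [2, Theorem 3]). The simplification is to work in a single digraph, where the identity is a count of entering arcs, the labeling is reachability, and the final equation can be read off directly. None of the results just cited is assumed.

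Section 2 fixes the notation. In Section 3, we define the digraph, make the count, and apply it to the dual problem. Section 4 proves the theorem. Section 5 compares the proof with the other available routes.

## 2. *Problem Definition and Notation*

There are $n$ tasks and $m$ processors. The communicating pairs of tasks form the edge set $U$ of a simple graph, and we write $u\sim t$ when $[t,u]\in U$. Let

- $q_{tp}\in\mathbb R$ be the cost of executing task $t$ on processor $p$;
- $c_{tu}=c_{ut}\ge 0$, for $u\sim t$, be the cost of separating $t$ and $u$;
- $l_{tp}=q_{tp}+\sum_{u\sim t,\ u>t}c_{tu}$.

Put $V=\{1,\dots,n\}\times\{1,\dots,m\}$. Throughout, we identify a vector $x\in\{0,1\}^V$ with the set $S=\{(t,p):x_{tp}=1\}$. This set is an *assignment* if it contains exactly one pair $(t,p)$ for each $t$. For every $S\subseteq V$, define

$$f(S)=\sum_{(t,p)\in V}l_{tp}x_{tp}-\sum_{\substack{[t,u]\in U\\ t<u}}\ \sum_{p=1}^m c_{tu}\,x_{tp}x_{up}.$$

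For an assignment, the first sum charges the execution costs and every communication cost. The second refunds the communication cost of each pair placed together. Thus $f(S)$ is the cost of the assignment, and the *primal problem* is to minimize it.

*Example.* Take $n=m=3$, with $c_{tu}=2$ for all three pairs of tasks. Let $q_{tt}=M\ge3$, and let $q_{tp}=0$ for $p\ne t$. The optimum cost is $\min(M,4)$.

## 3. *The Lagrangean Dual Problem*

For $\pi\in\mathbb R^n$, put $z(\pi)=-\sum_t\pi_t$. Relaxing the assignment constraints gives the Lagrangean function

$$L(S,\pi)=z(\pi)+f(S)+\sum_{(t,p)\in S}\pi_t,$$

which equals $f(S)$ when $S$ is an assignment.

A *splitting* $\phi$ divides each communication cost between its two tasks, once for each processor:

$$\phi^p_{tu}\ge0,\qquad \phi^p_{tu}+\phi^p_{ut}=c_{tu}\qquad(u\sim t;\ p=1,\dots,m).$$

The *residuals* of $(\phi,\pi)$ are

$$r_{tp}=l_{tp}+\pi_t-\sum_{u\sim t}\phi^p_{tu}.$$

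If all residuals are nonnegative, $(\phi,\pi)$ is a *dual solution*, of value $z(\pi)$. These are exactly the feasible solutions and the objective of the linear program (3.2) of [1].

For any splitting $\phi$ and any $\pi$, let $D$ be the digraph on $V$ and one extra vertex $s$, with arcs

$$s\to(t,p)\ \text{ of weight } r_{tp},\qquad\qquad (u,p)\to(t,p)\ \text{ of weight }\phi^p_{tu}\quad(u\sim t).$$

Arcs of weight zero are omitted. An arc *enters* $S\subseteq V$ if its head is in $S$ and its tail is not. Let $w(S)$ be the total weight of the arcs that enter $S$.

**LEMMA 3.1.** *For every splitting $\phi$, every $\pi\in\mathbb R^n$, and every $S\subseteq V$,*

$$L(S,\pi)=z(\pi)+w(S).$$

**PROOF.** The arcs with head $(t,p)$ have total weight $l_{tp}+\pi_t$. For $u\sim t$, the arcs between $(t,p)$ and $(u,p)$ have total weight $c_{tu}$. Adding the arcs with head in $S$ and subtracting those with both ends in $S$ therefore gives $w(S)=f(S)+\sum_{(t,p)\in S}\pi_t$. □

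For a dual solution, all arcs have positive weight. Hence $w(S)\ge0=w(\emptyset)$, and

$$\min_{S\subseteq V}L(S,\pi)=z(\pi). \tag{3.1}$$

In particular, every assignment costs at least $z(\pi)$.

The next proposition shows that restricting attention to dual solutions does not weaken the Lagrangean bound. The proof of the main theorem does not use it.

**PROPOSITION 3.2.** *The supremum of the values of the dual solutions is*

$$\mathrm{LD}^*=\sup_{\pi\in\mathbb R^n}\ \min_{S\subseteq V}L(S,\pi).$$

**PROOF.** By (3.1), no value exceeds $\mathrm{LD}^*$. Conversely, fix $\pi$. The splittings form a nonempty compact set, so we may choose one that minimizes $\sum_{t,p} r_{tp}^2$. Let $A=\{(t,p):r_{tp}<0\}$.

Suppose that an arc $(u,p)\to(t,p)$ enters $A$. Then $\phi^p_{tu}>0$ and $r_{tp}<0\le r_{up}$. Moving a small $\epsilon>0$ from $\phi^p_{tu}$ to $\phi^p_{ut}$ changes the sum of squares by $2\epsilon(r_{tp}-r_{up}+\epsilon)<0$, a contradiction. So only arcs from $s$ enter $A$, and $w(A)=\sum_{(t,p)\in A}r_{tp}$.

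Now put $\pi'_t=\pi_t+\sum_{p:(t,p)\in A}|r_{tp}|$. All residuals of $(\phi,\pi')$ are nonnegative, so it is a dual solution. By Lemma 3.1, its value is

$$z(\pi')=z(\pi)+w(A)=L(A,\pi)\ge\min_{S\subseteq V}L(S,\pi).\qquad\square$$

*Example (continued).* Let $\phi^p_{tu}$ be $2$ if $t=p$, be $0$ if $u=p$, and be $1$ otherwise. Take $\pi=(-3,-1,1)$. Then $r_{tt}=M-3$ and the other residuals vanish, so $(\phi,\pi)$ is a dual solution of value $3$.

## 4. *Duality Gap*

Fix a dual solution $(\phi,\pi)$. There is *no duality gap* for this solution if some assignment costs $z(\pi)$. By (3.1), this is the same as conditions (i)–(iii) of [1, Section 5]. If the dual solution is optimal, it means that the primal optimum equals $\mathrm{LD}^*$, by Proposition 3.2.

The theorem is stated in terms of the network $R_\pi$ of [1]. Its vertices are the source $s$, a sink, the elements of $V$, and a vertex $y^p_{tu}=y^p_{ut}$ for each edge $[t,u]$ and each processor $p$. Its arcs, and the flow defined by $\phi$, are as follows.

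| Arc | Capacity | Flow |
|---|---|---|
| $s\to(t,p)$ | $l_{tp}+\pi_t$ | $l_{tp}+\pi_t-r_{tp}$ |
| $(t,p)\to y^p_{tu}$ | $\infty$ | $\phi^p_{tu}$ |
| $y^p_{tu}\to$ sink | $c_{tu}$ | $c_{tu}$ |

The Ford–Fulkerson procedure [3] labels the vertices that can be reached from $s$ by moving forward along unsaturated arcs, with label $(+)$, or backward along arcs of positive flow, with label $(-)$. No move leads to the sink. Apart from returns to $s$, the possible moves are:

- from $s$ to $(t,p)$, when $r_{tp}>0$;
- from $(u,p)$ to $y^p_{tu}$, always;
- from $y^p_{tu}$ to $(t,p)$, when $\phi^p_{tu}>0$.

Skipping the vertices $y^p_{tu}$ and ignoring loops, these moves are the arcs of $D$. So the unlabeled elements of $V$ form the set

$$N=\{(t,p)\in V:\ (t,p)\text{ is not reachable from } s \text{ in } D\}.$$

Write $N_t=\{p:(t,p)\in N\}$ and $\bar x_{tp}=1-x_{tp}$.

**THEOREM 4.1** (Billionnet, Costa, and Sutter [1, Theorem 5.2]). *Let $(\phi,\pi)$ be a dual solution, optimal or not, and let*

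$$T'(x,\bar x)=\sum_{t=1}^n\sum_{u\sim t}\ \sum_{\substack{p\in N_t\cap N_u\\ \phi^p_{tu}>0}}x_{tp}\bar x_{up}\;+\;\sum_{t=1}^n\ \sum_{\substack{p,p'\in N_t\\ p<p'}}x_{tp}x_{tp'}\;+\;\sum_{t=1}^n\ \prod_{p\in N_t}\bar x_{tp},$$

*where an empty product equals $1$. There is no duality gap for $(\phi,\pi)$ if and only if $T'(x,\bar x)=0$ has a solution in $\{0,1\}^V$. In that case, the solutions that vanish outside $N$ are exactly the optimal assignments.*

**PROOF.** Call $S\subseteq V$ *closed* if no arc of $D$ enters it. By Lemma 3.1, an assignment costs $z(\pi)$ if it is closed, and more otherwise.

A closed set lies in $N$, since a path from $s$ to one of its elements would enter it. The set $N$ is itself closed, since an arc with a reachable tail has a reachable head. Hence $S$ is closed if and only if $S\subseteq N$ and no arc goes from $N\setminus S$ to $S$.

Only variables indexed by $N$ occur in $T'$, so we may set the others to zero, that is, take $S\subseteq N$. The three parts of $T'$ then count the arcs from $N\setminus S$ to $S$, the pairs of processors given to the same task, and the tasks given no processor. All three counts vanish exactly when $S$ is a closed assignment. □

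*Example (continued).* If $M=3$, no arc leaves $s$. Placing all tasks on one processor gives a closed assignment, so there is no gap. If $M>3$, then $N=\{(t,p):t\ne p\}$, and the first part of $T'$ forces

$$x_{21}=x_{31},\qquad x_{12}=x_{32},\qquad x_{13}=x_{23}.$$

An even number of these six variables then equal $1$, whereas the other two parts require exactly three. So there is a gap.

## 5. *Concluding Remarks*

The proof of Theorem 4.1 rests on the count in Lemma 3.1 and on the fact that $N$ is the largest closed set. The original proof is also elementary, and the gain lies in the steps that are no longer needed.

- In [1], equation (3.1) comes from Rhys's reduction to a maximum flow. Here it is the inequality $w(S)\ge w(\emptyset)$.
- The intermediate equation $T=0$ of [1, Lemma 5.1], the recursive construction of its forced zeros, and their elimination all disappear. The function $T'$ is interpreted as it stands.
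- The passage from the Lagrangean dual to the linear program uses Rhys's result and two normalization lemmas in [1]. The corresponding step in [6, Appendix A] uses the exactness of the minimum-cut relaxation and linear programming duality. Proposition 3.2 needs one exchange of weight.

The theorem could also be deduced from the general criteria mentioned in the introduction, but each requires an additional translation. To apply [7], one must extend assignments to cuts of $R_\pi$, including the vertices $y^p_{tu}$, and compute their capacities. To apply Schlesinger's test [10], one must turn $(\phi,\pi)$ into an equivalent labeling problem and determine its locally optimal labels and pairs of labels. In both cases the translation already contains the count of Lemma 3.1, and the restriction to $N$ must still be made afterward. The proof above keeps these two steps and dispenses with the general criterion.
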